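# Polynomial ranks and polynomial-cost subspace projection for critical reflection positive spin rings

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank eigensolvers assume that the wanted eigenvectors can be compressed, and the area laws that justify this assumption require a spectral gap. We remove the gap requirement for translation invariant, nearest-neighbor, reflection positive Hamiltonians $A$ on rings of even length $d$. We assume instead that the finite-size correction to the lowest eigenvalue is $O(1/d)$ and that the thermal correction to the free energy density is $O(\beta^{-2})$, as is expected at conformal critical points. Under these assumptions, every unit vector spanned by eigenvectors within energy $E$ of the lowest one is within $\epsilon$ of a tensor train of rank $(d/\epsilon)^C e^{C\sqrt{dE}}$. A deterministic subspace projection method computes all of these eigenpairs in hierarchical Tucker format, with eigenvalue errors and residuals at most $\epsilon$. It needs no starting vector, and its cost is polynomial in the same bound. For every $\beta\ge1$, the filter $e^{-\beta A}$ has tensor train ranks $(d/\epsilon)^C$ at relative Frobenius error $\epsilon$. We verify the assumptions for the spin-1/2 Heisenberg antiferromagnet, so the results hold unconditionally for this gapless problem.

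## 1. Introduction

We study the lowest eigenpairs
$$A\psi_j=\lambda_j\psi_j,\qquad \lambda_1\le\lambda_2\le\cdots,\tag{1.1}$$
of a Hamiltonian on a ring of $d$ sites,
$$A=A_d=\sum_{k=1}^{d}G^{(k)}-\sum_{k=1}^{d}\sum_{a=1}^{s}S_a^{(k)}S_a^{(k+1)}\in\mathbb R^{n^d\times n^d}.\tag{1.2}$$
The superscript gives the site, modulo $d$, on which an $n\times n$ matrix acts. The matrix $G$ is real symmetric, and each $S_a$ is real and either symmetric or antisymmetric. This is the reflection positive form of [1]. For even $d$, it includes the transverse field Ising model and, after a change of basis at every second site, the Heisenberg antiferromagnet of any spin.

Dektor, DelMastro, Ye, Van Beeumen and Yang [2] solve such problems by filtered subspace iteration with tensor train (TT) truncation. They observe that Ritz vectors compress well when Krylov vectors do not. The low rank of the eigenvectors is an assumption in their work, supported by the area law for gapped chains [3]. Yet their method also succeeds on the spin-1/2 antiferromagnetic ring with $d=100$, a model whose gap closes as $d$ grows. This raises two questions. Does an entire low-lying invariant subspace of a critical chain consist of low-rank tensors? If so, can it be found at polynomial cost?

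The general theory does not answer these questions. Gapped chains can be solved in polynomial time [4, 5]. The quasi-polynomial algorithm of [5] allows polynomially many eigenvalues in a window of fixed width, but a critical chain typically has $e^{c\sqrt d}$ of them. The rank estimates in [6, 7] depend on a gap or a condition number, and those in [8] are relative to best approximation ranks. Without any spectral assumption, ground states of chains can be highly entangled [9].

For critical ground states, Verstraete and Cirac [10] derive polynomial ranks from a logarithmic bound on Rényi entropies. Such a bound can be computed for free fermions [11] and is predicted more widely by conformal field theory. Thermodynamic assumptions give subvolume bounds on the von Neumann entropy [12, 13], of order $\sqrt d$ for a linear specific heat. For $e^{-\beta A}$, the general rank bound of [14] grows like $\exp(\tilde O(\beta^{2/3}))$, whereas field theory predicts polynomial growth [15].

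We answer both questions for (1.2) under an assumption on eigenvalues alone. Let $e=\lim_{p\to\infty}\lambda_1(A_p)/p$. We assume that there is a constant $K$ such that, for all even $p$ and all $\beta>0$,
$$\lambda_1(A_p)\ge pe-\frac Kp,\qquad \limsup_{p\to\infty,\ p\text{ even}}\ \frac1p\log\operatorname{tr}\exp\bigl(-\beta(A_p-pe)\bigr)\le\frac K\beta.\tag{1.3}$$
These are the orders predicted at a conformal critical point [16, 17]. For even $d$, we prove that (1.3) has three consequences.

- All eigenpairs with $\lambda_j\le\lambda_1+E$ can be computed, with eigenvalue errors and residuals at most $\epsilon$, in $(d/\epsilon)^Ce^{C\sqrt{dE}}$ operations (Theorem 5.1). This is polynomial for $E=O(\log^2 d/d)$.
- Every unit vector in their span is within $\epsilon$ of a TT whose ranks obey a bound of the same form (Theorem 5.2).
- The matrix $e^{-\beta A}$ has TT ranks $(d/\epsilon)^C$ at relative Frobenius error $\epsilon$, uniformly in $\beta\ge1$ (Theorem 5.2).

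We also prove (1.3) for the spin-1/2 Heisenberg antiferromagnet (Theorem 6.2).

The method truncates the filter itself and then performs one Rayleigh–Ritz projection. The truncation scheme is essentially the higher-order tensor renormalization group [18, 19]. Rigorous analyses of tensor renormalization such as [20] concern noncritical fixed points. Our contribution is an error bound that remains polynomial at criticality. We show that merging two pieces of the filter increases a suitable norm by only a constant factor, and that truncation never increases this norm. The chessboard estimate [1] then turns local truncation errors into a global bound. Reflection positivity in both space and imaginary time is also used in recent work on certifying gaps [21].

Section 2 introduces the tensor formats and writes the filter as a two-dimensional array of tensors. Section 3 describes the method, and Section 4 bounds its truncation error. Section 5 derives the rank and cost estimates. Section 6 verifies (1.3) for two gapless test problems.

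## 2. Low-rank tensor representation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{S_q}$ for the spectral, Frobenius and Schatten norms. The letter $C$ denotes constants that depend only on $G$, the $S_a$ and $K$. We take $d$ even and at least $20$, since smaller rings can be absorbed into the constants.

### 2.1. Tensor train and hierarchical formats

We use the following property of TT-SVD [22, Theorem 2.2]. Suppose that each of the $d-1$ unfoldings of a tensor, which separate sites $1,\dots,k$ from the rest, is within $\eta$ of a matrix of rank $r$ in the Frobenius norm. Then the tensor is within $\eta\sqrt{d-1}$ of a TT with ranks at most $r$. A TT-matrix is treated as a tensor with mode sizes $n^2$.

A *hierarchical basis of rank $r$* on an interval is a matrix with at most $r$ orthonormal columns, defined recursively by $U=(U'\otimes U'')W$. Here $U'$ and $U''$ are hierarchical bases on two adjacent subintervals and $W$ has orthonormal columns. Vectors expanded in a Kronecker product of a fixed number of such bases are in hierarchical Tucker format [23].

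### 2.2. Blocks and mirror tilings

A *block* is a real tensor with four indices, called left, right, up and down. Consider a $p\times q$ array of blocks, with $p$ columns and $q$ rows, in which neighboring indices are contracted. We use it in three ways.

- Grouping the free indices on each side gives a new block. We call this *merging*.
- Closing the array horizontally gives its *ring matrix*, which maps the bottom indices to the top indices.
- Closing it in both directions gives a number, its *value*.

Contracting two distinct tensors over all their shared indices gives a tensor whose Frobenius norm is at most the product of theirs. Hence the same product bound holds for any network in which no tensor is contracted with itself.

The *mirror tiling* of a block $B$ places a copy of $B$ at each $(i,j)\in\mathbb Z^2$. Left and right are exchanged when $i$ is odd, and up and down are exchanged when $j$ is odd. For even $p$ and $q$, let $T$ be the ring matrix of a row of $p$ blocks in this tiling. Let $X$ be the corresponding matrix of a vertically closed column of $q$ blocks. Successive rows are $T,T^{\mathsf T},\dots$, and successive columns are $X,X^{\mathsf T},\dots$. The value of the $p\times q$ array is therefore $\|T\|_{S_q}^q=\|X\|_{S_p}^p$. We define
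$$\|B\|_{p,q}=\|T\|_{S_q}^{1/p}=\|X\|_{S_p}^{1/q}.\tag{2.1}$$
This is a tensor analogue of a graph norm [24]. It is nonincreasing in $p$ and $q$, with limits $\|B\|_{p,\infty}=\|T\|_2^{1/p}$ and $\|B\|_{\infty,q}=\|X\|_2^{1/q}$.

### 2.3. The filter as an array of blocks

For a time step $\delta>0$, set $\hat S_0=I$ and $\hat S_a=\sqrt\delta\,S_a$. The *elementary block* has left and right indices $\alpha,\alpha'\in\{0,\dots,s\}$. As a matrix in its vertical indices it is
$$B_\delta(\alpha,\alpha')=\tfrac12\,e^{-\delta G/2}\bigl(\hat S_\alpha\hat S_{\alpha'}+\hat S_{\alpha'}\hat S_\alpha\bigr)e^{-\delta G/2}.\tag{2.2}$$
It equals its left-right mirror image, which is where the form (1.2) is used.

Let $T_p$ be the ring matrix of a row of $p$ elementary blocks. Transposing $B_\delta(\alpha,\alpha')$ produces one sign for $\alpha$ and one for $\alpha'$. Each sign occurs twice around the ring, so $T_p$ is symmetric. For $\delta=\beta/M$, the $d\times M$ array of elementary blocks has ring matrix $F=T_d^M$, which approximates $e^{-\beta A}$.

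## 3. Filtered subspace projection with rank truncation

### 3.1. Compressing the filter

To *truncate an index* of a block $B$ to rank $r$, unfold $B$ with that index as the row index. Let $W$ contain the $r$ leading left singular vectors, and apply $W^{\mathsf T}$ to the index in every block that carries it. If it is a free top or bottom index, store $W$ as part of a hierarchical basis. In either case, the effect on the represented matrix is to insert $WW^{\mathsf T}$ at that index.

The algorithm tracks the width $w$ and the duration $\tau$ of its blocks. It keeps them comparable for as long as possible.

> **Algorithm 1. Filter compression with rank truncation**
>
> **Require:**
> - $\beta\in[1,d]$, a power of two $M\ge2$, and a rank $r$.
> - A partition of the ring into $p_0$ intervals, called *leaves*, of 1 to 8 sites each, where $p_0\ge4$ is a power of two.
> - A width $w_*\in\{1,2,4,\dots\}$ with $\beta/64\le w_*\le p_0/4$.
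>
> **Ensure:** an approximation $\tilde F$ of $e^{-\beta A}$.
>
> 1. Set $\delta=\beta/M$. In each row, merge the elementary blocks within each leaf. Set $w=1$ and $\tau=\delta$.
> 2. While $\tau<\beta/2$ or $w<w_*$:
>    - If $\tau<\min(\beta/2,32w)$, merge the rows in pairs and double $\tau$. Otherwise merge the columns in pairs and double $w$.
>    - Truncate to rank $r$, one after another, all indices of dimension greater than $r$.
> 3. Return $\tilde F=UDV^{\mathsf T}$ in factored form. Here $D$ is the ring matrix of the final array, and $U,V$ are the Kronecker products of the stored top and bottom bases.

A column merge with $\tau<\beta/2$ occurs only when $w<\beta/64$, so $w$ never exceeds $w_*$. Thus every array has at least four columns and two rows. Since $p_0\ge d/8$, the choice $w_*=p_0/4$ is always allowed.

### 3.2. Rayleigh–Ritz procedure

For $w_*=p_0/4$, the matrix $U=U_1\otimes U_2\otimes U_3\otimes U_4$ has at most $r^4$ columns. We use its range as the projection subspace.

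> **Algorithm 2. Filtered subspace projection**
>
> 1. Run Algorithm 1 with $w_*=p_0/4$.
> 2. Compute the eigenvalues $\theta_1\le\theta_2\le\cdots$ and orthonormal eigenvectors $z_j$ of $U^{\mathsf T}AU$.
> 3. Return the Ritz pairs $(\theta_j,y_j)$, where $y_j=Uz_j$.

Replacing $G$ by $G-eI$ rescales every block and changes no singular vector. The algorithms therefore do not need to know $e$, and **we assume $e=0$ in Sections 4 and 5**.

## 4. Upper bounds on truncation error

We first bound the effect of one truncation in terms of the Frobenius norm of the truncated block. We then show that these norms grow only polynomially with the size of the blocks.

### 4.1. A single truncation

We start from the chessboard estimate.

**Theorem 4.1.** *Let $p$ and $q$ be even.*

*(a) The value of any $p\times q$ array of blocks $B_{ij}$ has modulus at most $\prod_{ij}\|B_{ij}\|_{p,q}$.*

*(b) The quantity $\|B\|_{p,q}$ satisfies the triangle inequality and is at most $\|B\|_F$. It does not increase when a matrix of spectral norm at most one is applied to an index.*

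*(c) If $B$ is obtained by merging an $a\times b$ array of blocks $B_{ij}$, then $\|B\|_{p,q}\le\prod_{ij}\|B_{ij}\|_{ap,bq}$.*

This estimate is classical [1]. Appendix A gives a proof in our notation.

**Theorem 4.2.** *Consider a $p\times q$ array with $p\ge4$ even and $q\ge2$. Truncating an index of a block $B$ to rank $r$ changes the represented matrix, in the Frobenius norm, by at most*
$$r^{-1/4}\,\|B\|_F\prod_{B'\ne B}\|B'\|_{p,2q},\tag{4.1}$$
*where the product runs over the other positions of the array.*

*Proof.* Let $B^\perp$ be $B$ with $I-WW^{\mathsf T}$ applied to the index. The error is the ring matrix of the array with $B$ replaced by $B^\perp$. Its squared Frobenius norm is the value of the $p\times2q$ array formed by this array and its mirror image. By Theorem 4.1(a) and monotonicity, it suffices to show that $\|B^\perp\|_{4,4}\le r^{-1/4}\|B\|_F$.

Let $\sigma_k$ be the singular values of the unfolding of $B$. Group the closed $4\times4$ mirror tiling of $B^\perp$ into eight pairs joined along the truncated index. Each pair has Frobenius norm $(\sum_{k>r}\sigma_k^4)^{1/2}$, and no pair is contracted with itself. Hence
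$$\|B^\perp\|_{4,4}^4\le\sum_{k>r}\sigma_k^4\le\sigma_{r+1}^2\|B\|_F^2\le\|B\|_F^4/r.\qquad\square$$

No decay of the singular values is assumed here. The factor $r^{-1/4}$ appears because the error involves their fourth powers, while $\|B\|_F$ controls their squares.

### 4.2. A single merge

The product bound for Frobenius norms allows the norm to be squared at each merge, which would give exponential ranks. We use a different quantity. Let $\nu(B)$ be the largest Frobenius norm of a merged $a\times b$ rectangle in the mirror tiling of $B$, over all positions and all $a,b\in\{1,2\}$. In particular, $\|B\|_F\le\nu(B)$.

**Theorem 4.3.** *Applying a matrix of spectral norm at most one to an index does not increase $\nu$. If $B$ is the horizontal merge of $B_1$ and $B_2$, then*
$$\nu(B)\le\max\{\nu(B_1),\nu(B_2)\}\cdot\max\{1,\|B_1\|_{\infty,2},\|B_2\|_{\infty,2}\}^4.\tag{4.2}$$
*For a vertical merge, the same bound holds with $\|\cdot\|_{2,\infty}$.*

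*Proof.* The definition of $\nu$ treats both directions alike, so it suffices to consider horizontal indices and merges. Fix $b\in\{1,2\}$ consecutive rows of the mirror tiling of a block. Let $D$ be the vertical stack of the $b$ copies in one column. Regard $D$ as a family of matrices $D[x]$ in its horizontal indices, where $x$ collects the top and bottom indices. Define
$$\Phi(Y)=\sum_xD[x]^{\mathsf T}\,Y\,D[x].$$
For any stacks placed side by side,
$$\|D_1D_2\cdots D_k\|_F^2=\langle I,\Phi_k\cdots\Phi_2\Phi_1(I)\rangle.$$
The left-right mirror image of $D$ corresponds to the adjoint $\Phi^*$. Thus the two kinds of $2\times b$ rectangle have norms $\|\Phi(I)\|_F$ and $\|\Phi^*(I)\|_F$.

A contraction applied to the right index replaces $D[x]$ by $D[x]W$ with $\|W\|_2\le1$. This does not increase $\|D\|_F$. It replaces $\Phi(I)$ by $W^{\mathsf T}\Phi(I)W$, and it decreases $\Phi^*(I)$ in the positive semidefinite order. Neither Frobenius norm increases. The left index is treated in the same way, which proves the first claim.

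The matrix of $\Phi$ consists of two copies of $D$ joined at the top and at the bottom. Up to the ordering of indices, this is a closed column of $2b$ blocks in the mirror tiling. Let $D_i$ and $\Phi_i$ now belong to $B_i$. By (2.1),
$$\|\Phi_i\|_2=\|B_i\|_{\infty,2b}^{2b}\le\max\{1,\|B_i\|_{\infty,2}\}^4.$$
The $1\times b$ rectangle of the merged block satisfies
$$\|D_1D_2\|_F^2=\langle\Phi_2^*(I),\Phi_1(I)\rangle\le\nu(B_1)\nu(B_2).$$
Its $2\times b$ rectangles have norms
$$\|\Phi_2\Phi_1(I)\|_F\le\|\Phi_2\|_2\,\nu(B_1),\qquad\|\Phi_1^*\Phi_2^*(I)\|_F\le\|\Phi_1\|_2\,\nu(B_2).$$
Taking the maximum over the choice of rows gives (4.2). $\square$

The squared Frobenius norm of a block is the partition function of a rectangle glued to a copy of itself. Field theory suggests that its corners contribute a power of its size [25]. The next subsection obtains such a bound from (4.2), and the bound survives every truncation.

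### 4.3. Several merges with truncation

We first transfer (1.3) to the elementary block. The following theorem is proved in Appendix B.

**Theorem 4.4.** *If $\delta p\le1$, then $T_p=e^{-\delta A_p}(I+\Delta)$ with $\|\Delta\|_2\le C\delta^2p^2$. Under (1.3), for all $\delta\le1$ and all even $p,q$,*
$$\log\|B_\delta\|_{p,\infty}\le\delta\Bigl(\frac K{p^2}+C\sqrt\delta\Bigr),\qquad\log\|B_\delta\|_{\infty,q}\le\delta\Bigl(\frac K{(\delta q)^2}+C\sqrt\delta\Bigr).\tag{4.3}$$

We can now bound the error of Algorithm 1.

**Theorem 4.5.** *Assume (1.3). There are constants $C_0$ and $C$ with the following property. Let $0<\eta\le1/2$, and let $M$ be the least power of two with $M\ge C_0d^5/\eta$. If*
$$r\ge(d/\eta)^C\,e^{Cw_*/\beta},$$
*then the output of Algorithm 1 satisfies*
$$\|e^{-\beta A}-\tilde F\|_F\le\eta\,\|e^{-\beta A}\|_F.\tag{4.4}$$
*Moreover, $\lambda_1\le0$, and for $1\le\beta\le d$,*
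$$1\le\|e^{-\beta A}\|_F\le d^Ce^{Kd/\beta}.\tag{4.5}$$

*Proof.* We take $C_0\ge1$, so that $\delta\le d^{-4}$.

*Time discretization.* Expand $F=(e^{-\delta A}(I+\Delta))^M$ and apply Hölder's inequality to each term. Since $\|e^{-\delta A}\|_{S_{2M}}^M=\|e^{-\beta A}\|_F$, a sufficiently large $C_0$ gives
$$\|F-e^{-\beta A}\|_F\le\bigl((1+C\delta^2d^2)^M-1\bigr)\|e^{-\beta A}\|_F\le\tfrac\eta2\|e^{-\beta A}\|_F.\tag{4.6}$$
For any $t>0$, Theorem 4.4 shows that $(\operatorname{tr}e^{-tA_p})^{1/p}$ is the limit of $\|B_{t/q}\|_{p,q}^q$ as $q\to\infty$. It is therefore nonincreasing in even $p$. It is also at least $e^{-t\lambda_1(A_p)/p}$, which tends to one. Hence $\operatorname{tr}e^{-tA}\ge1$ for every $t>0$. This proves $\lambda_1\le0$ and the lower bound in (4.5). It also gives $\|F\|_F\ge1/2$.

*Growth of the blocks.* A block of width $w$ and duration $\tau$ is built from $v\le8w\tau/\delta$ elementary blocks. Induction with Theorem 4.1(b,c) and monotonicity gives
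$$\|B\|_{p,q}\le\|B_\delta\|_{pw,\;q\tau/\delta}^{\,v},\tag{4.7}$$
whatever truncations have been made. By (4.3),
$$\log\|B\|_{2,\infty}\le\frac{2K\tau}{w}+Cw\tau\sqrt\delta,\qquad\log\|B\|_{\infty,2}\le\frac{2Kw}{\tau}+Cw\tau\sqrt\delta.$$
Initially $\nu\le C$. We sum the increases in the largest $\log\nu$ allowed by Theorem 4.3.

- Row merges have $\tau<32w$. For each fixed $w$, the terms $\tau/w$ form a geometric sum bounded by $64$.
- Column merges with $\tau<\beta/2$ have $w/\tau\le1/32$.
- For column merges with $\tau=\beta/2$, the terms $w/\tau$ sum to at most $2w_*/\beta$.
- The product $w\tau$ doubles at each stage and never exceeds $d^2$. The terms $w\tau\sqrt\delta$ therefore sum to at most $2$.

There are at most $\log_2d$ values of $w$. Consequently, every block that occurs satisfies
$$\|B\|_F\le\nu(B)\le d^Ce^{Cw_*/\beta}.\tag{4.8}$$

*The remaining factors in (4.1).* Let $X$ be the closed column of $2M$ blocks in the mirror tiling of $B_\delta$. For even $p$, put
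$$Z(p)=\operatorname{tr}T_p^{2M}=\|X\|_{S_p}^p,$$
so that $Z(d)=\|F\|_F^2\ge1/4$. Let $w_1$ be the least admissible value of $w_*$, and set $p_1=4w_1$. Then $w_1\le\beta$ and $p_1\le p_0$.

Use the same merging schedule with one-site leaves, final width $w_1$ and no truncation. It produces a block $B$ with $w_1$ sites and $M/2$ rows, and (4.8) applies to this block. Hence $Z(p_1)=\|B\|_{4,4}^{16}\le\|B\|_F^{16}\le d^C$. For even $p\ge p_1$, it follows that
$$Z(p)\le\|X\|_2^{\,p-p_1}Z(p_1)\le d^C\|X\|_2^{\,p-p_1}.\tag{4.9}$$
By (4.3), $\log\|X\|_2\le K/(2\beta)+C\beta\sqrt\delta$. Taking $p=d$ in (4.9) and using (4.6) proves the upper bound in (4.5).

We also have $\|X\|_2\le Z(d)^{1/d}$. Together with $Z(d)\ge1/4$, this turns (4.9) into $Z(p_0)\le d^CZ(d)^{p_0/d}$. Set $a=\|B_\delta\|_{p_0,2M}$. Since $d/8\le p_0\le d$, this bound and monotonicity give
$$\tfrac12\le\|F\|_F\le a^{dM}=Z(p_0)^{d/(2p_0)}\le d^C\|F\|_F.\tag{4.10}$$
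In the current $p\times q$ array we have $pw=p_0$ and $q\tau/\delta=M$. Thus (4.7) gives $\|B\|_{p,2q}\le a^v$ for each block. If the truncated block contains $v$ elementary blocks, the product in (4.1) is at most
$$a^{dM-v}\le2a^{dM}\le d^C\|F\|_F.$$

*Summation.* The algorithm performs at most $8dM$ truncations, and the stored bases preserve Frobenius norms. Theorem 4.2 and (4.8) give
$$\|F-\tilde F\|_F\le M\,d^Ce^{Cw_*/\beta}\,r^{-1/4}\,\|F\|_F.$$
For the stated $r$, with a sufficiently large constant, this is at most $\frac\eta4\|F\|_F$. Combining it with (4.6) proves (4.4). $\square$

## 5. Ranks and computational cost

### 5.1. Computing the low-lying eigenpairs

We count operations in exact arithmetic and assign the usual cubic cost to dense singular value and symmetric eigenvalue decompositions. Let $P_E$ be the spectral projector of $A$ for $[\lambda_1,\lambda_1+E]$, and let $m$ be its rank.

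**Theorem 5.1.** *Let $A$ have the form (1.2) with $d$ even, and assume (1.3). Let $E\ge0$ and $0<\epsilon\le1/2$. For any admissible partition into leaves, the parameters of Algorithm 2 can be chosen so that its rank and its operation count are at most*
$$(d/\epsilon)^C\,e^{C\sqrt{dE}},\tag{5.1}$$
*and its output satisfies $\|(I-UU^{\mathsf T})P_E\|_F\le\epsilon$ and*
$$0\le\theta_j-\lambda_j\le\epsilon,\qquad\|Ay_j-\theta_jy_j\|\le\epsilon,\qquad j=1,\dots,m.$$

*Proof.* The spectrum has width at most $Cd$, so we may assume $E\le Cd$. Let $\beta$ be the point of $[1,d]$ nearest to $\sqrt{d/E}$, with $\beta=d$ if $E=0$. Then
$$\beta E+d/\beta\le C(1+\sqrt{dE}).$$
Let $L=d^Ce^{\beta E+Kd/\beta}$, with $C$ taken from (4.5), and let $\Pi=UU^{\mathsf T}$. Since $\lambda_1\le0$, we have $P_E\preceq e^{2\beta E}e^{-2\beta A}$. Also $(I-\Pi)\tilde F=0$. Theorem 4.5 therefore gives
$$m\le L^2,\qquad\zeta:=\|(I-\Pi)P_E\|_F\le e^{\beta E}\|(I-\Pi)e^{-\beta A}\|_F\le\eta L.$$

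Suppose that $\zeta\le1/2$. Then $\Pi$ is injective on the range of $P_E$. A unit vector $x$ in that range is within $2\zeta$ of $\Pi x/\|\Pi x\|$, so their Rayleigh quotients differ by at most $Cd\zeta$. The min-max principle gives $0\le\theta_j-\lambda_j\le Cd\zeta$ for $j\le m$.

For the residuals, let $Q$ project onto the span of $y_1,\dots,y_m$. Split $A-\lambda_mI=A_+-A_-$ into its positive and negative parts. Then
$$\operatorname{tr}(QA_+)+\operatorname{tr}((I-Q)A_-)=\sum_{j\le m}(\theta_j-\lambda_j).$$
Since $A_\pm^2\preceq CdA_\pm$,
$$\sum_{j\le m}\|Ay_j-\theta_jy_j\|^2=\|(I-Q)AQ\|_F^2\le2\|A_+Q\|_F^2+2\|(I-Q)A_-\|_F^2\le Cd^2m\zeta.$$
All the accuracy claims follow by taking $\eta=\epsilon^2/(Cd^2L^3)$. The values of $M$ and $r$ required by Theorem 4.5 are then bounded by (5.1).

Algorithm 1 performs $O(dM)$ contractions and decompositions, each of size polynomial in $r$. To form $U^{\mathsf T}AU$, keep for each interval in the hierarchy its projected Hamiltonian and the projected $S_a$ at its two end sites. These matrices are obtained from those of the two subintervals at cost polynomial in $r$. The final eigenvalue problem has order at most $r^4$. Enlarging $C$ proves the cost bound. $\square$

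The theorem requires no separation between eigenvalues, either inside the window or at its edge. It also involves no initial vector or overlap assumption.

### 5.2. Tensor train ranks

Converting a hierarchical basis directly to TT format can give ranks $r^{O(\log d)}$. The freedom to choose the leaves lets us avoid this loss.

**Theorem 5.2.** *Let $A$ have the form (1.2) with $d$ even, assume (1.3), and let $0<\epsilon\le1/2$.*

*(a) Every unit vector in the range of $P_E$ is within $\epsilon$ of a TT with ranks at most $(d/\epsilon)^Ce^{C\sqrt{dE}}$.*

*(b) For every $\beta\ge1$, there is a TT-matrix $\hat F$ with ranks at most $(d/\epsilon)^C$ such that $\|e^{-\beta A}-\hat F\|_F\le\epsilon\|e^{-\beta A}\|_F$.*

*Proof.* Let $x$ denote the vector in (a), or the normalized matrix in (b) regarded as a tensor. Put $\epsilon'=\epsilon/(2\sqrt d)$.

Call an interval $J$ *balanced* if $d/5\le|J|\le4d/5$. Let $p_0$ be the power of two in $(d/5,2d/5]$. A balanced interval and its complement can each be divided into $p_0/2$ leaves of 1 to 8 sites. Number the leaves starting with $J$. Then $J$ is a union of columns at every stage of Algorithm 1.

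We claim that the unfolding of $x$ separating $J$ from its complement is within $\epsilon'$ of a matrix of some rank $R$ of the stated size. There are three cases.

- In (a), use $UU^{\mathsf T}x$ from Theorem 5.1. Its rank across $J$ is at most $r^2$.
- In (b) with $\beta\le d$, use Theorem 4.5 with the least admissible $w_*$. Then $w_*\le\beta$, so $r=(d/\epsilon)^C$ suffices. The final array has two rows, so four indices join $J$ to its complement. The rank of $\tilde F$ across $J$ is at most $r^4$.
- In (b) with $\beta>d$, run Algorithm 1 with inverse temperature $d$ and $w_*=p_0/4$, and set $\Pi=UU^{\mathsf T}$. By Theorem 4.5,
$$\|(I-\Pi)e^{-\beta(A-\lambda_1)}\|_F\le\|(I-\Pi)e^{-d(A-\lambda_1)}\|_F\le\eta\,d^C.$$
Since $\|e^{-\beta(A-\lambda_1)}\|_F\ge1$, the matrix $\Pi e^{-\beta A}\Pi$ has relative error at most $2\eta d^C$. Its rank across $J$ is at most $r^4$. Take $\eta=\epsilon'/(2d^C)$.

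Thus each balanced $J$ has an orthogonal projector $P_J$ of rank at most $R$, acting on its modes, with $\|x-P_Jx\|\le\epsilon'$.

For an arbitrary TT unfolding, split the longer side into two intervals $J_1,J_2$ of nearly equal length. Both are balanced. The tensor $P_{J_1}P_{J_2}x$ is within $2\epsilon'$ of $x$ and has rank at most $R^2$ in this unfolding. The TT-SVD bound in Section 2.1 completes the proof. $\square$

Part (a) also applies to approximate eigenvectors. A unit vector with Rayleigh quotient at most $\lambda_1+E$ is within $\epsilon$ of the range of $P_{E/\epsilon^2}$. A sufficiently small Rayleigh quotient therefore guarantees compressibility. Converging Ritz vectors have this property, while Lanczos basis vectors generally do not. This is consistent with the observations in [2].

## 6. Test problems

### 6.1. The XX ring

Take $G=0$, $S_1=\sigma^x$ and $S_2=\sigma^z$. The free fermion solution [26] gives $\lambda_1(A_p)=-4/\sin(\pi/p)$ for even $p$. The limit in (1.3) equals
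$$\frac1{2\pi}\int_0^{2\pi}\log\bigl(1+e^{-4\beta|\cos k|}\bigr)\,dk=O(1/\beta).$$
Hence (1.3) holds.

For $b\le d/2$, rearranging $b$ fermions among the $2b$ modes nearest one Fermi point costs at most $8\pi b^2/d$ in energy. There are at least $2^b$ such arrangements, so $m\ge\frac12e^{c\sqrt{dE}}$ for $E\le d$. Thus the factor $e^{C\sqrt{dE}}$ in the cost (5.1) is optimal up to the constant $C$.

### 6.2. The spin-1/2 Heisenberg antiferromagnet

Consider $A_p=\sum_k\sigma_k\cdot\sigma_{k+1}$ with $p$ even. Conjugation by $\sigma^y$ at every second site preserves all tensor ranks. It produces (1.2) with $G=0$ and $(S_1,S_2,S_3)=(\sigma^x,i\sigma^y,\sigma^z)$.

We use two published facts. The first is that $e=1-4\log2$ [27]. The second concerns transfer matrices. Let $\mathbf J$ be the spin operators on an auxiliary space of dimension $j+1$. For $\xi_1,\dots,\xi_p\in\mathbb C$, define
$$\mathcal T_j(x)=\operatorname{tr}_{\rm aux}\prod_{k=1}^p\bigl(x-\xi_k+2i\,\mathbf J\cdot\sigma_k\bigr),\qquad j\ge0.$$
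These matrices commute for all $j$ and $x$. For $j\ge1$ they satisfy the T-system (see [28, Section 3] for a review), which in this normalization reads
$$\mathcal T_j(x+i)\,\mathcal T_j(x-i)=\mathcal T_{j-1}(x)\,\mathcal T_{j+1}(x)+\prod_{k=1}^p\bigl((x-\xi_k)^2+(j+1)^2\bigr).\tag{6.1}$$

The standard derivation of finite-size corrections from such relations uses information about the zeros of the eigenvalues [29]. We need only upper bounds, and subharmonicity provides them without this information.

Define
$$f(z)=\frac{2\,\Gamma((z+4)/4)}{\Gamma((z+2)/4)},\qquad\gamma_j(x)=f(j+ix)f(j-ix),\qquad\mathcal N_j(x)=\frac{\mathcal T_j(x)}{\prod_k\gamma_j(x-\xi_k)}.$$
For $0\le y<1$, set
$$\kappa_y(x)=\frac{\cos(\pi y/2)\cosh(\pi x/2)}{2\bigl(\cosh^2(\pi x/2)-\sin^2(\pi y/2)\bigr)}.$$
This is the sum of the two Poisson kernels of the strip $|\operatorname{Im}x|<1$ at the point $iy$. Its integral over $\mathbb R$ is one.

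**Theorem 6.1.** *If $|\operatorname{Im}\xi_k|<1$ for all $k$, then the spectral radius of $\mathcal N_1(iy)\mathcal N_1(-iy)$ is at most*
$$\exp\Bigl(3\int_{\mathbb R}\kappa_y(x)\prod_k\Bigl|\tanh\frac{\pi(x-\xi_k)}4\Bigr|\,dx\Bigr).$$

*Proof.* Triangularize the commuting family, fix a diagonal position, and let $t_j(x)$ be the entry of $\mathcal N_j(x)$ there. The identity $f(z-1)f(z+1)=z+1$ gives
$$\gamma_j(x+i)\gamma_j(x-i)=\gamma_{j-1}(x)\gamma_{j+1}(x)=x^2+(j+1)^2.$$
The reflection formula gives $\gamma_0(x)=x\coth(\pi x/4)$. Thus (6.1) becomes
$$t_j(x+i)t_j(x-i)=1+t_{j-1}(x)t_{j+1}(x),\qquad t_0(x)=\prod_k\tanh\frac{\pi(x-\xi_k)}4.$$
In particular, $|t_0|\le1$ on $\mathbb R$.

The function $f$ is analytic and has no zeros for $\operatorname{Re}z>-2$. By Stirling's formula, $|f(z)|^2\ge c(1+|z|)$ for $\operatorname{Re}z\ge-1$. Hence $|\gamma_j(x)|\ge c'(1+j+|x|)$ for $j\ge1$ and $|\operatorname{Im}x|\le2$. Since $\|2\mathbf J\cdot\sigma\|_2\le j+2$, each $t_j$ with $j\ge1$ is analytic and bounded by $C^p(j+1)$ on $|\operatorname{Im}x|\le1$.

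Apply the Poisson inequality for $\log|t_j|$ at $x+iy$ and $x-iy$, and add. For real $x$ this gives
$$\log|t_j(x+iy)t_j(x-iy)|\le\int_{\mathbb R}\kappa_y(x-x')\log\bigl(1+|t_{j-1}(x')t_{j+1}(x')|\bigr)\,dx'.\tag{6.2}$$
Let $\mu_j=\sup_{\mathbb R}|t_j|$. Taking $y=0$ yields $\mu_j^2\le1+\mu_{j-1}\mu_{j+1}$. Put $u_j=\max\{0,\log(\mu_j/(j+1))\}$. Since $1+j(j+2)=(j+1)^2$, we obtain
$$2u_j\le u_{j-1}+u_{j+1}.$$
A bounded convex sequence is nonincreasing, and $u_0=0$. Therefore every $u_j$ vanishes, and $|t_2|\le3$ on $\mathbb R$. Now take $j=1$ and $x=0$ in (6.2) and use $\log(1+z)\le z$. $\square$

We apply this bound once in each direction of the two-dimensional lattice.

**Theorem 6.2.** *The spin-1/2 Heisenberg antiferromagnet satisfies (1.3) with $K=8$. Consequently, Theorems 5.1 and 5.2 hold for it on every even ring, with absolute constants.*

*Proof.* Let $P_{k,k+1}$ exchange two neighboring spins. Put $H_p=\sum_kP_{k,k+1}-p(1-2\log2)$, so that $A_p-pe=2H_p$.

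Take all $\xi_k=0$ and $y=1-h$. Each factor in $\mathcal T_1(iy)$ equals $2i(P-h/2)$, where $P$ exchanges the auxiliary spin and the site. Hence $\mathcal T_1(iy)$ is $(2i)^p$ times a cyclic shift times $I-\frac h2\sum_kP_{k,k+1}+O(h^2)$.

The identity $\sigma^y\bar\sigma\sigma^y=-\sigma$ on the auxiliary space gives, for general $\xi$,
$$\mathcal T_1(x;\xi)^*=\mathcal T_1(\bar x;\bar\xi).\tag{6.3}$$
Also $\gamma_1(\pm iy)=f(h)f(2-h)=2\bigl(1+(\log2-\tfrac12)h+O(h^2)\bigr)$. It follows that, for fixed $p$, the matrix
$$Y_p:=\mathcal N_1(iy)\mathcal N_1(-iy)=I-hH_p+O(h^2)\tag{6.4}$$
is Hermitian.

*The lowest eigenvalue.* We have $\kappa_y(x)\le\frac{\pi h}4\cosh(\pi x/2)/\sinh^2(\pi x/2)$. Apply Theorem 6.1, let $h\to0$, and substitute $z=\tanh(\pi x/4)$. This gives
$$-\lambda_1(H_p)\le\frac32\int_0^1(1+z^2)z^{p-2}\,dz=\frac{3p}{p^2-1}\le\frac4p.$$
Thus $\lambda_1(A_p)\ge pe-8/p$.

*The free energy.* Fix $t>0$ and take $h=t/N$ with an integer $N>t$. By (6.4), $\operatorname{tr}Y_p^N\to\operatorname{tr}e^{-tH_p}$ as $N\to\infty$. The factor $x+i\sigma\cdot\sigma$ is symmetric in its two spins. Contracting by columns instead of rows, as in the quantum transfer matrix method [30], gives
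$$\operatorname{tr}Y_p^N=\operatorname{tr}\hat Y^p.$$
Here $\hat Y$ is $\mathcal N_1(0)$ for $2N$ sites, with $\xi_k$ alternating between $iy$ and $-iy$.

The spectrum of $\hat Y$ is real. Indeed, by (6.3), taking the adjoint exchanges the parameters within each pair $(\xi_{2k-1},\xi_{2k})=(iy,-iy)$. The Yang–Baxter equation implements this exchange through $I+yP_{2k-1,2k}$. Hence $\hat Y\Omega=\Omega\hat Y^*$ with $\Omega=\prod_k(I+yP_{2k-1,2k})$. Since $y<1$, the matrix $\Omega$ is positive definite, and $\Omega^{-1/2}\hat Y\Omega^{1/2}$ is Hermitian.

For these parameters, $\cos(\pi y/2)\ge h$ implies
$$\prod_k\Bigl|\tanh\frac{\pi(x-\xi_k)}4\Bigr|=\Bigl(\frac{\cosh(\pi x/2)-\cos(\pi y/2)}{\cosh(\pi x/2)+\cos(\pi y/2)}\Bigr)^N\le e^{-2t/\cosh(\pi x/2)}.$$
With the substitution $\sin\vartheta=1/\cosh(\pi x/2)$, the integral of the right side against $\kappa_0$ is
$$\frac2\pi\int_0^{\pi/2}e^{-2t\sin\vartheta}\,d\vartheta\le\frac1{2t}.$$
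Theorem 6.1, applied at the origin, bounds the spectral radius of $\hat Y$ by $e^{3/(4t)}$. Since the spectrum is real and $p$ is even,
$$\operatorname{tr}\hat Y^p\le e^{3(p-2)/(4t)}\operatorname{tr}\hat Y^2.$$
Letting $N\to\infty$ gives $\operatorname{tr}e^{-tH_p}\le e^{3(p-2)/(4t)}\operatorname{tr}e^{-tH_2}$. With $t=2\beta$, the limit in (1.3) is at most $3/(8\beta)$. $\square$

## 7. Conclusions

For even reflection positive rings, the two eigenvalue estimates (1.3) can replace a spectral gap in low-rank approximation. They imply polynomial TT ranks for the whole invariant subspace within $O(\log^2d/d)$ of the lowest eigenvalue, and for $e^{-\beta A}$ at every $\beta\ge1$. They also give a subspace projection method of polynomial cost for that part of the spectrum. The general argument does not use integrability, which enters only in checking (1.3) for the test problems.

The exponents are large and have not been optimized. Our results do not cover open chains or Hamiltonians outside the class (1.2), and we have not verified (1.3) for higher spins. For the spin-1/2 antiferromagnetic ring, they establish the low-rank premise of the iteration in [2] and supply an accurate starting subspace. They do not show that this iteration converges from a random start.

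## References

1. J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon, *Phase transitions and reflection positivity. I*, Comm. Math. Phys. 62 (1978).
2. A. Dektor, P. DelMastro, E. Ye, R. Van Beeumen, and C. Yang, *Inexact subspace projection methods for low-rank tensor eigenvalue problems*, arXiv:2502.19578.
3. M. B. Hastings, *An area law for one-dimensional quantum systems*, J. Stat. Mech. (2007), P08024.
4. Z. Landau, U. Vazirani, and T. Vidick, *A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians*, Nature Phys. 11 (2015).
5. I. Arad, Z. Landau, U. Vazirani, and T. Vidick, *Rigorous RG algorithms and area laws for low energy eigenstates in 1D*, Comm. Math. Phys. 356 (2017).
6. D. Kressner and A. Uschmajew, *On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems*, arXiv:1406.7026.
7. P. Gelß, S. Matera, R. Schneider, and A. Uschmajew, *On low-rank tensor train approximability for linear nearest neighbor systems*, arXiv:2607.06453.
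8. M. Bachmayr, S. Krämer, and M. Pfeffer, *Low-rank eigenvalue solvers for block-sparse matrix product states*, arXiv:2604.16118.
9. D. Gottesman and M. B. Hastings, *Entanglement vs. gap for one-dimensional spin systems*, New J. Phys. 12 (2010).
10. F. Verstraete and J. I. Cirac, *Matrix product states represent ground states faithfully*, Phys. Rev. B 73 (2006).
11. B.-Q. Jin and V. E. Korepin, *Quantum spin chain, Toeplitz determinants and the Fisher–Hartwig conjecture*, J. Stat. Phys. 116 (2004).
12. F. G. S. L. Brandão and M. Cramer, *Entanglement area law from specific heat capacity*, arXiv:1409.5946.
13. S. J. Garratt and D. A. Abanin, *Quantum matter is weakly entangled at low energies*, arXiv:2604.14143.
14. T. Kuwahara, Á. M. Alhambra, and A. Anshu, *Improved thermal area law and quasilinear time algorithm for quantum Gibbs states*, Phys. Rev. X 11 (2021).
15. T. Barthel, *One-dimensional quantum systems at finite temperatures can be simulated efficiently on classical computers*, arXiv:1708.09349.
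16. H. W. J. Blöte, J. L. Cardy, and M. P. Nightingale, *Conformal invariance, the central charge, and universal finite-size amplitudes at criticality*, Phys. Rev. Lett. 56 (1986).
17. I. Affleck, *Universal term in the free energy at a critical point and the conformal anomaly*, Phys. Rev. Lett. 56 (1986).
18. M. Levin and C. P. Nave, *Tensor renormalization group approach to two-dimensional classical lattice models*, Phys. Rev. Lett. 99 (2007).
19. Z. Y. Xie, J. Chen, M. P. Qin, J. W. Zhu, L. P. Yang, and T. Xiang, *Coarse-graining renormalization by higher-order singular value decomposition*, Phys. Rev. B 86 (2012).
20. T. Kennedy and S. Rychkov, *Tensor RG approach to high-temperature fixed point*, J. Stat. Phys. 187 (2022).
21. S. Lu, *Bridging gaps with tensor networks: from the Haldane gap and beyond*, arXiv:2611.11049.
22. I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. 33 (2011).
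23. L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl. 31 (2010).
24. H. Hatami, *Graph norms and Sidorenko's conjecture*, Israel J. Math. 175 (2010).
25. J. L. Cardy and I. Peschel, *Finite-size dependence of the free energy in two-dimensional critical systems*, Nuclear Phys. B 300 (1988).
26. E. Lieb, T. Schultz, and D. Mattis, *Two soluble models of an antiferromagnetic chain*, Ann. Physics 16 (1961).
27. C. N. Yang and C. P. Yang, *One-dimensional chain of anisotropic spin-spin interactions. I, II*, Phys. Rev. 150 (1966).
28. A. Kuniba, T. Nakanishi, and J. Suzuki, *T-systems and Y-systems in integrable systems*, J. Phys. A 44 (2011).
29. A. Klümper and P. A. Pearce, *Conformal weights of RSOS lattice models and their fusion hierarchies*, Physica A 183 (1992).
30. A. Klümper, *The spin-1/2 Heisenberg chain: thermodynamics, quantum criticality and spin-Peierls exponents*, arXiv:cond-mat/9803225.

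## Appendix A. Proof of Theorem 4.1

Let $R_1,\dots,R_q$ be the ring matrices of the rows. Hölder's inequality gives
$$|\operatorname{tr}(R_1\cdots R_q)|\le\prod_j\|R_j\|_{S_q}.$$
The number $\|R_j\|_{S_q}^q=\operatorname{tr}(R_jR_j^{\mathsf T})^{q/2}$ is the value of the array in which row $j$ alternates with its mirror image. Column $i$ of this array is a closed column $X_{ij}$ of the mirror tiling of $B_{ij}$. Applying Hölder's inequality to the columns gives
$$\|R_j\|_{S_q}^q\le\prod_i\|X_{ij}\|_{S_p}=\prod_i\|B_{ij}\|_{p,q}^q.$$
This proves (a).

For the triangle inequality, expand the value of the mirror tiling of $B+B'$ and apply (a) to each term. The bound by $\|B\|_F$ is the product bound of Section 2.2. A contraction on a vertical index multiplies $T$ in (2.1) by a contraction, and one on a horizontal index does the same to $X$. This proves (b).

The $p\times q$ mirror tiling of a merged block is an $ap\times bq$ array containing $pq$ copies of each $B_{ij}$, up to reflection. The quantities (2.1) are invariant under reflection, so (c) follows from (a). $\square$

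## Appendix B. Proof of Theorem 4.4

Remove the outer factors $e^{-\delta G/2}$ from $T_p$ and expand in the number of nonzero horizontal indices. The term with none is $I$. The terms with one sum to $\delta\sum_{k,a}S_a^{(k)}S_a^{(k+1)}$. The terms with $l$ nonzero indices have total norm at most $\binom pl(C\delta)^l$. For $\delta p\le1$, it follows that $T_p=I-\delta A_p+O(\delta^2p^2)$. Multiplying by $e^{\delta A_p}$ proves the first claim.

The second claim needs an estimate that is uniform in $p$. Stack $k$ copies of $B_{\delta/k}$ vertically. Compress each of the two horizontal indices of the stack onto the orthonormal vectors
$$|0,\dots,0\rangle,\qquad\frac1{\sqrt k}\sum_{l=1}^k|0,\dots,0,a,0,\dots,0\rangle\quad(a=1,\dots,s),$$
where $a$ is in position $l$. Call the resulting block $B'$. Uniformly in $k$, its entries are
$$B'(0,0)=e^{-\delta G},\qquad B'(a,0)=B'(0,a)=\sqrt\delta\,S_a+O(\delta^{3/2}),$$
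$$B'(a,a')=\tfrac\delta2(S_aS_{a'}+S_{a'}S_a)+O(\delta^2).$$
The last formula holds because the two orders of distinct positions occur equally often, while equal positions are already symmetrized in (2.2). Therefore $\|B'-B_\delta\|_F\le C\delta^{3/2}$.

By Theorem 4.1(b,c),
$$\|B_\delta\|_{p,q}\le\|B_{\delta/k}\|_{p,kq}^{\,k}+C\delta^{3/2}.$$
Let $k\to\infty$ with $p$ and $q$ fixed. The first claim gives
$$\|B_\delta\|_{p,q}\le\bigl(\operatorname{tr}e^{-q\delta A_p}\bigr)^{1/(pq)}+C\delta^{3/2},$$
with $C$ independent of $p$ and $q$. By (1.3) with $e=0$, the upper limit of the first term is at most $e^{\delta K/p^2}$ as $q\to\infty$, and at most $e^{K/(\delta q^2)}$ as $p\to\infty$. Since $e^u+v\le e^{u+v}$ for $u,v\ge0$, both bounds in (4.3) follow. $\square$
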